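# The critical threshold for greedy estimation with trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy histogram halves an interval whenever the sample counts in its two halves differ by more than $c$ standard deviations. We determine the order of its $L_1$ risk for every discrete monotone density and every $c>0$. The estimate competes with the best partition into intervals, with no logarithmic loss, if and only if $c>0.3757\ldots$. We prove the corresponding results for convex densities and for shape constraints of every higher order.

## 1. Introduction

A *greedy tree-based estimate* of a density is built from the root down. Each cell is submitted to a test, is split if the test rejects, and is never revisited. Such an estimate is easy to compute, but it can go wrong in two ways. It may stop above some feature of the density, or it may follow the noise and keep splitting. The balance is set by the threshold of the test.

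Shape-constrained classes offer precise benchmarks for these methods. Birgé [3] found the $L_1$ minimax rate for bounded non-increasing densities. He also showed [4] that the risk of Grenander's estimate [9] is at most a constant times the best bias-variance bound for a histogram, in which a bin of probability $x$ is charged $\sqrt{x/n}$. For convex densities and higher-order shapes, there are guarantees which charge $\sqrt{m/n}$ for $m$ polynomial pieces; see Chan, Diakonikolas, Servedio and Sun [5], Acharya, Diakonikolas, Li and Schmidt [1], and Baraud, Halconruy and Maillard [2]. These estimates rely on global optimization or on merging from the bottom up.

Devroye and Reddad [7] proposed to split an interval when the counts in its halves differ by more than the square root of their sum. They analyzed an *idealized* tree, in which counts are replaced by expectations, and suggested that the greedy tree itself should be minimax-optimal up to logarithmic factors. The work closest to ours is by Devroye and Hamdan [6]. They obtained the rate $O(n^{-1/3})$ for a version of the greedy rule and bounded monotone densities on $[0,1]$, and compared the tree grown from uniform data with a Galton-Watson tree. Recent analyses of other greedy trees, by Xu, Cai and Tan [11] and by Sha, Yu and Fong [10], suppress false splits with thresholds or penalties that carry a factor $\log n$.

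Here we ask how many false splits a greedy tree can afford. Suppose that an interval on which the density is constant is split with probability $p$. The false splits form a subcritical branching process when $p<1/2$, but this is not the relevant condition. Generation $j$ has about $(2p)^j$ cells, each with an error of order $\sqrt{2^{-j}/n}$, so the errors are summable as long as $p<1/\sqrt2$. We prove that this is the exact boundary: tests of level $70\%$ give an optimal estimate, and tests of level $71\%$ do not.

More generally, we give a formula for the order of the risk in terms of the leaves of the idealized tree. It holds above, at and below the critical threshold, for each individual density, uniformly in the sample and support sizes, and for constraints of any order. In particular, the greedy estimates suggested in [7] for monotone and for convex densities are minimax-optimal for all support sizes, without logarithmic factors. The same rule ceases to be optimal for constraints of order three.

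## 2. Preliminaries and summary

Fix an integer $\ell\ge1$ and a threshold $c>0$, and put $b=\ell+1$. As in [7], the support size $k\ge b$ is a power of $b$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\ell$ and $c$. A *polynomial* always has degree less than $\ell$.

Write $\nabla h(x)=h(x)-h(x+1)$. Let $\mathcal C_{k,\ell}$ be the class of densities $f$ on $\{1,\dots,k\}$ for which $\nabla^\ell f$ is non-negative throughout $\{1,\dots,k-\ell\}$, or non-positive throughout. Thus $\mathcal C_{k,1}$ contains the class $\mathcal F_k$ of non-increasing densities, and $\mathcal C_{k,2}$ contains the class $\mathcal G_k$ of non-increasing convex densities. Every $\ell$-monotone density is in $\mathcal C_{k,\ell}$. We observe $n$ independent samples from some $f\in\mathcal C_{k,\ell}$.

For an interval $A$ of integers, let $N_A$ be the number of samples in $A$, and set
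$$h_A=\sum_{x\in A}h(x),\qquad \|h\|_A=\sum_{x\in A}|h(x)|,\qquad \bar f_A=\frac{f_A}{|A|},\qquad t_A=nf_A .$$
Let $e_A=\min_q\|f-q\|_A$, where $q$ ranges over polynomials. We write $\mathrm{TV}(g,f)=\|g-f\|_1/2$. The largest expected TV-error of an estimate $g_n$ over a class $\mathcal F$ is $\mathcal R_n(g_n,\mathcal F)$, and its infimum over all estimates is $\mathcal R_n(\mathcal F)$.

The *cells* are the nodes of the complete $b$-ary tree with root $\{1,\dots,k\}$. A cell $u$ with $|u|>1$ has children $u0,\dots,u\ell$, which are consecutive intervals of equal length. For such a cell, define
$$S_u=\sum_{i=0}^\ell(-1)^i\binom\ell iN_{ui},\qquad D_u=\sum_{i=0}^\ell(-1)^i\binom\ell if_{ui},\qquad \lambda_u=|D_u|\sqrt{n/f_u},$$
with $\lambda_u=0$ if $f_u=0$. We call $u$ *significant* if
$$|S_u|>c\sqrt{N_u}.\tag{1}$$
The *greedy tree* $\widehat T$ is grown from the root by splitting significant cells. The *idealized tree* $T^*$ is grown by splitting cells with $\lambda_u>1$. Their sets of leaves are $\widehat L$ and $L^*$.

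Any tree $T$ grown from the root defines an estimate $\hat f_T$. On a singleton leaf $u$, it equals $N_u/n$. On any other leaf, it is the polynomial $q$ minimizing $\sum_i(q_{ui}-N_{ui}/n)^2$, which is unique by Lemma 3.1. In both cases the leaf receives mass $N_u/n$. The *greedy estimate* is $\hat f_n=\hat f_{\widehat T}$. For $\ell\ge2$ it may take negative values; passing to a nearest density at most doubles its error. When $\ell=c=1$, it is exactly the greedy estimate of [7], and for $\ell\in\{1,2\}$, the tree $T^*$ is the idealized tree of that paper.

Let $\xi$ be a standard normal random variable, and put
$$\sigma^2=\frac1{\ell+1}\binom{2\ell}{\ell},\qquad p=\mathbf P\{\sigma|\xi|>c\},\qquad \gamma=\log_b(1/p).$$
The *critical threshold* $c_\ell$ is the value of $c$ at which $p\sqrt b=1$, or equivalently $\gamma=1/2$. Numerically,
$$c_1\approx0.376,\qquad c_2\approx0.788,\qquad c_3\approx1.508,\qquad c_4\approx2.844 .$$
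Let $\Gamma(x)=1$ for $0\le x\le1$, and for $x\ge1$ let
$$\Gamma(x)=\begin{cases}1&\text{if }c>c_\ell,\\ 1+\frac12\log x&\text{if }c=c_\ell,\\ x^{1/2-\gamma}&\text{if }c<c_\ell.\end{cases}$$
Finally, define
$$\phi(x)=\min\{x,\sqrt{x/n}\},\qquad w_u=\phi(f_u)\,\Gamma(\min\{t_u,|u|\}).$$

**Theorem 2.1.** *For all $n$, $k$ and $f\in\mathcal C_{k,\ell}$,*
$$\mathbf E\{\mathrm{TV}(\hat f_n,f)\}+\frac1{\sqrt n}\asymp\sum_{u\in L^*}w_u .$$

The term $1/\sqrt n$ cannot be omitted, since a point mass is estimated without error for large $n$. Next, let
$$\Lambda_n(f)=\min_{\mathcal P}\sum_{A\in\mathcal P}\bigl(e_A+\phi(f_A)\bigr),$$
where $\mathcal P$ ranges over all partitions of $\{1,\dots,k\}$ into intervals, which need not be cells.

**Theorem 2.2.** *If $c>c_\ell$, then for all $n$, $k$ and $f\in\mathcal C_{k,\ell}$,*
$$\mathbf E\{\mathrm{TV}(\hat f_n,f)\}\lesssim\Lambda_n(f)\lesssim\mathbf E\Bigl\{\min_T\mathrm{TV}(\hat f_T,f)\Bigr\}+\frac1{\sqrt n}.$$
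*If $c\le c_\ell$ and $f$ is uniform, then $\mathbf E\{\mathrm{TV}(\hat f_n,f)\}/\Lambda_n(f)\to\infty$ as $\min\{n,k\}\to\infty$.*

The first inequality is a bound of Birgé's type for every $\ell$. The second compares the greedy tree with a tree chosen after seeing both the sample and $f$. Since $c_\ell$ increases with $\ell$, the choice $c=1$ has these properties precisely when $\ell\le2$. With $\ell=3$, $c=1$ and $k\ge n$, the risk at the uniform density is of order $n^{-\gamma}$, where $\gamma\approx0.306$.

For $0<r\le1$, let $\Psi(r)=r\,\Gamma(r^{-2})$. This equals $r$, $r\log(e/r)$ or $r^{2\gamma}$, according as $c$ is above, at or below $c_\ell$.

**Theorem 2.3.** *Let $\ell=1$ and $\mathcal F=\mathcal F_k$, or let $\ell=2$ and $\mathcal F=\mathcal G_k$. For all $n$ larger than a constant, and all $k$,*
$$\mathcal R_n(\hat f_n,\mathcal F)\lesssim\Psi(\mathcal R_n(\mathcal F)).$$
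*The reverse inequality holds if $c>c_\ell$ or $k\ge n^2$.*

Sections 3 and 4 contain the upper bounds. The lower bounds are in Appendix A.

## 3. The idealized tree

This section is deterministic. The function $\phi$ is non-decreasing and subadditive. It satisfies $\phi(x+y)\le\phi(x)+y$, and $\phi(ax)\le\sqrt a\,\phi(x)$ for $0\le a\le1$.

### 3.1. A local estimate

We begin with some standard facts about polynomials.

**Lemma 3.1.** *Let $q$ be a polynomial and $A$ an interval.*

(a) *For $x,y\in A$, we have $|q(x)|\lesssim\|q\|_A/|A|$ and $|q(x)-q(y)|\lesssim|x-y|\,\|q\|_A/|A|^2$.*

(b) *If $A'\subseteq A$ is an interval and $|A'|\ge\ell$, then $\|q\|_{A'}\gtrsim(|A'|/|A|)^\ell\|q\|_A$.*

(c) *If $u$ is a cell and $|u|>1$, then $\|q\|_u\lesssim\sum_i|q_{ui}|$.*

*Proof.* Let $d=\lfloor|A'|/\ell\rfloor$. The interval $A'$ contains $d$ disjoint progressions with $\ell$ terms and step $d$. On one of them, the sum of $|q|$ is at most $\|q\|_{A'}/d$. Lagrange interpolation at these points gives (b). Taking $A'=A$, the interpolation formula and its derivative give (a), which is trivial if $|A|<\ell$.

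For (c), let $u$ have first point $a$ and length $bs$. Put $Q(z)=q(a+sz)$ and $\widetilde Q(z)=s^{-1}\sum_{r=0}^{s-1}Q(z+r/s)$, so that $\widetilde Q(i)=q_{ui}/s$. In the monomial basis, the map $Q\mapsto\widetilde Q$ is triangular, with unit diagonal and entries bounded uniformly in $s$. Its inverse is therefore uniformly bounded. Interpolating $\widetilde Q$ at $0,\dots,\ell-1$ finishes the proof. ∎

The next result says that one contrast detects the entire approximation error in a cell. For $\ell\le2$, upper bounds of this kind appear in [7]. Our proof is a discrete form of the classical B-spline representation of finite differences.

**Proposition 3.2.** *If $|u|>1$, then $2^{-\ell}|D_u|\le e_u\le b^\ell|D_u|$.*

*Proof.* For a polynomial $q$, the sum $q_{ui}$ is a polynomial in $i$, so the contrast defining $D_u$ vanishes on $q$. This gives the first inequality.

For the second, translate $u$ to $\{0,\dots,bs-1\}$, and put $m=b(s-1)$ and $\nu=\nabla^\ell f$. If $E$ is the unit shift operator, then
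$$D_u=(1-E^s)^\ell(1+\dots+E^{s-1})f(0)=(1+\dots+E^{s-1})^{\ell+1}\nu(0)=\sum_{y=0}^m\beta(y)\nu(y).$$
Here $\beta(y)$ counts the ways to write $y$ as an ordered sum of $\ell+1$ elements of $\{0,\dots,s-1\}$. The sequence $\beta$ is symmetric about $m/2$, and it is unimodal, being a convolution of log-concave sequences. Also, $\beta(y)=\binom{y+\ell}{\ell}$ for $y<s$. Hence, for $y\le m/2$,
$$\beta(y)\ge\binom{\min\{y,s-1\}+\ell}{\ell}\ge b^{-\ell}\binom{y+\ell}{\ell}.$$
For $y\le m/2$, let $g_y(x)=\binom{y-x+\ell-1}{\ell-1}\mathbf 1\{x\le y\}$. For $y>m/2$, let $g_y(x)=(-1)^\ell g_{m-y}(bs-1-x)$. By Pascal's identity, in both cases $\nabla^\ell g_y=\mathbf 1_{\{y\}}$ and $\|g_y\|_u\le b^\ell\beta(y)$. Thus $f-\sum_y\nu(y)g_y$ is a polynomial on $u$. Since $\nu$ has constant sign,
$$e_u\le b^\ell\sum_y\beta(y)|\nu(y)|=b^\ell|D_u|.\qquad∎$$

Since $e_u\le f_u$, and $e_u=0$ for singletons, it follows that
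$$e_u\lesssim\phi(f_u)\qquad\text{for }u\in L^*.\tag{2}$$

### 3.2. Flat cells

A cell $z$ with $|z|>1$ is *flat* if $t_z\ge1$, if $\max_zf\le4\min_zf$, and if some polynomial $q$ satisfies
$$\max_z|f-q|\le2^{-\ell}\bar f_z\,t_z^{-1/2}.$$
By Proposition 3.2, a flat cell has $\lambda_z\le1$.

A *decomposition* of an interval is a partition into cells, some of which are marked as *residual*, such that every unmarked cell is flat or a singleton. A residual cell $z$ costs $f_z$, and an unmarked cell $z$ costs $\phi(f_z)$.

**Lemma 3.3.** *Every interval $A\subseteq\{1,\dots,k\}$ has a decomposition of total cost $O(e_A+\phi(f_A))$.*

*Proof.* We use a construction of Whitney type. Let $q$ attain $e_A$, and put $h=|f-q|$. Start with the maximal cells contained in $A$. At a cell $v$, stop and mark it as residual if $n\|q\|_v<2$. Otherwise, stop if $v$ is flat or a singleton, and subdivide $v$ if it is neither.

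Each final cell $z$ costs at most $h_z+2\phi(\|q\|_z)$, and is either maximal or a child of a subdivided cell. It therefore suffices to bound the sum of $\phi(\|q\|_v)$ over the maximal cells and the subdivided cells. We may assume $q\ne0$.

Since $\nabla^\ell(f-q)$ has constant sign, $\nabla(f-q)$ changes sign at most $\ell-1$ times. So $A$ is a union of at most $2\ell$ intervals on which $h$ is monotone. Let $\mathcal Z\subset\mathbb C$ consist of their endpoints and the roots of $q$. Call a cell $v\subseteq A$ *exceptional* if it lies within distance $R|v|$ of $\mathcal Z$, where $R\ge b$ is a large constant.

All maximal cells are exceptional, and there are $O(1)$ exceptional cells of each size. By Lemma 3.1(a), their total contribution is at most a constant times
$$\sum_{j:\,b^j\le|A|}\sqrt{b^j/|A|}\;\phi(\|q\|_A)\lesssim\phi(\|q\|_A)\le\phi(f_A)+e_A .$$

Now let $v$ be subdivided and not exceptional, and put $s=|v|$. Both adjacent cells of size $s$ lie in $A$, and $h$ is monotone on the union of the three cells. By factoring $q$ and taking $R$ large, we see that $|q|$ varies by a factor of at most $2$ on this union. Put $a=\|q\|_v/s$ and $\tau=\sqrt{a/(ns)}$. Since $nas\ge2$, we have $\tau\le a$ and $\phi(\|q\|_v)=s\tau$.

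If $h\le2^{-\ell-2}\tau$ on $v$, then $\frac34|q|\le f\le\frac54|q|$ on $v$, and all three conditions for flatness follow. As $v$ is not flat, $\max_vh>2^{-\ell-2}\tau$. By monotonicity, $h>2^{-\ell-2}\tau$ everywhere on one of the adjacent cells, say $v'$. Writing $\tau_s(x)=\sqrt{|q(x)|/(ns)}$, we get
$$\phi(\|q\|_v)\le2\sum_{x\in v'}\tau_s(x)\,\mathbf 1\{\tau_s(x)\le2^{\ell+3}h(x)\}.$$
Each cell plays the role of $v'$ at most twice. For fixed $x$, the sum of the displayed terms over $s=1,b,b^2,\dots$ is the tail of a geometric series, and is $O(h(x))$. These cells therefore contribute $O(h_A)=O(e_A)$. ∎

Write $V=\sum_{u\in L^*}\phi(f_u)$.

**Proposition 3.4.** *We have $V\asymp\Lambda_n(f)$. Moreover, for every internal node $v$ of $T^*$,*
$$\sum_{u\in L^*:\,u\subseteq v}\phi(f_u)\lesssim e_v\lesssim\lambda_v\phi(f_v).\tag{3}$$

*Proof.* Take any decomposition of a node $v$ of $T^*$. The idealized rule splits neither flat cells nor singletons. So each leaf in $v$ is a union of cells of the decomposition, or lies inside a residual cell. By subadditivity, the left side of (3) is at most the total cost.

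Applying Lemma 3.3 to each interval of an optimal partition gives $V\lesssim\Lambda_n(f)$. The choice $\mathcal P=L^*$ and (2) give the converse.

If $v$ is internal, then $\phi(f_v)\le\sqrt{f_v/n}<|D_v|\le2^\ell e_v$, so Lemma 3.3 with $A=v$ gives the first inequality in (3). The same chain shows that $\sqrt{f_v/n}\le2^\ell f_v$, whence $\sqrt{f_v/n}\le2^\ell\phi(f_v)$. The second inequality now follows from Proposition 3.2. ∎

## 4. The greedy tree

Put $Y_v=|N_v-t_v|$ for a singleton $v$, and $Y_v=\sqrt{N_v}+\sum_i|N_{vi}-t_{vi}|$ for any other cell.

**Lemma 4.1.** *If $v\in\widehat L$, then $n\|\hat f_n-f\|_v\lesssim Y_v\le2N_v+t_v$.*

*Proof.* Only the first inequality, with $|v|>1$, needs an argument. Let $q$ attain $e_v$. The vector of masses of $\hat f_n-q$ on the children of $v$ is an orthogonal projection of $(N_{vi}/n-q_{vi})_i$. By Lemma 3.1(c), $\|\hat f_n-q\|_v\lesssim e_v+Y_v/n$. As $v$ is not significant, Proposition 3.2 gives
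$$ne_v\lesssim n|D_v|\le|S_v|+|S_v-nD_v|\lesssim Y_v.\qquad∎$$

### 4.1. Survival along a path

A *path* is a sequence of cells $v_0,\dots,v_J$, each a child of the preceding one. It is *$B$-regular* if $t_{v_J}\ge1/B$ and if each non-singleton $v=v_j$ satisfies, for all $i$,
$$\frac{f_{vi}}{f_v}\ge\frac1B,\qquad\Bigl|\frac{f_{vi}}{f_v}-\frac1b\Bigr|\le Bb^{-j/2},\qquad\lambda_v\le Bb^{-j/2}.$$
For a flat cell $z$, let $J_z$ be the largest integer with $b^{J_z}\le\min\{t_z,|z|\}$.

**Lemma 4.2.** *There is a constant $B$ such that every path which starts at a flat cell $z$ and takes at most $J_z$ steps is $B$-regular.*

*Proof.* Let $v$ lie $j\le J_z$ levels below $z$. Flatness gives
$$b^{-j}t_z/4\le t_v\le4b^{-j}t_z,\tag{4}$$
so $t_v\ge1/4$. If $|v|>1$, it also gives $f_{vi}/f_v\ge1/(4b)$. Let $q$ be the polynomial in the definition of flatness. We have $|f-q|\le\bar f_zb^{-j/2}$, and by Lemma 3.1(a), $q$ oscillates by $O(\bar f_zb^{-j})$ on $v$. This proves the second condition. Finally, $|D_v|\le2^\ell\|f-q\|_v\le b^{-j}\sqrt{f_z/n}$, so $\lambda_v\le2b^{-j/2}$. ∎

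Fix a $B$-regular path. For the rest of this subsection, constants may depend on $B$. Put $Z_v=(N_v-t_v)/\sqrt{t_v}$, and use the subscript $j$ for $v_j$. Let $\pi_j=t_{j+1}/t_j$ and $\varepsilon_j=b^{-j/2}+t_j^{-1/2}$. Since $1/B\le\pi_j\le1-1/B$, we have
$$\sum_{j=0}^J\varepsilon_j\lesssim1.\tag{5}$$

Let $\mathcal A_j$ be generated by the counts of all cells at the depth of $v_j$. Suppose $|v_j|>1$, and let $P_j$ be the conditional probability that $v_j$ is significant, given $\mathcal A_j$. Conditionally, $S_{v_j}$ is a sum of $N_j$ independent copies of a variable which equals $(-1)^i\binom\ell i$ with probability $f_{v_ji}/f_{v_j}$. Its mean $\mu_j$ and variance $\sigma_j^2$ satisfy
$$|\mu_j|=\lambda_{v_j}/\sqrt{t_j},\qquad\sigma_j^2\asymp1,\qquad\sigma_j^2=\sigma^2+O(b^{-j/2}).$$
On the event $|N_j-t_j|\le t_j/2$, the Berry-Esseen theorem shows that $P_j$ is within $O(t_j^{-1/2})$ of the probability that a normal variable with mean $\mu_j\sqrt{N_j}$ and variance $\sigma_j^2$ falls outside $[-c,c]$. This mean is $O(b^{-j/2})$. Hence, on that event, for a constant $\theta>0$,
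$$|P_j-p|\lesssim\varepsilon_j,\qquad\min\{P_j,1-P_j\}\ge\theta-O(t_j^{-1/2}).\tag{6}$$

Surviving many tests biases the count in a cell, so we track the survival probability and the fluctuation of the count together. Let $E_j$ be the event that $v_0,\dots,v_{j-1}$ are all significant, and let $\bar p=\max\{p,b^{-3/4}\}$.

**Proposition 4.3.** *Along a $B$-regular path, $\mathbf E\{\mathbf 1_{E_J}(1+Z_J^2)\}\lesssim\bar p^{\,J}$.*

*Proof.* Put $a_j=\mathbf P\{E_j\}$ and $y_j=\mathbf E\{\mathbf 1_{E_j}Z_j^2\}$, and note that $E_j\in\mathcal A_j$. The indicator of $|N_j-t_j|>t_j/2$ is at most $4Z_j^2/t_j$. So (6) gives, for a constant $C$,
$$a_{j+1}\le\bar pa_j+C\varepsilon_j(a_j+y_j).$$
Given $\mathcal A_j$, the count $N_{j+1}$ is binomial with parameters $N_j$ and $\pi_j$. Therefore
$$\mathbf E\{Z_{j+1}^2\mid\mathcal A_j\}=\pi_jZ_j^2+(1-\pi_j)N_j/t_j\le\pi_jZ_j^2+2+Z_j^2/t_j .$$
Since $E_{j+1}\subseteq E_j$, we obtain
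$$y_{j+1}\le2a_j+y_j/b+C\varepsilon_jy_j .$$
Set $\kappa=2/(\bar p-1/b)$ and $m_j=\max\{a_j,y_j/\kappa\}$. Then $m_0\le1$ and $m_{j+1}\le(\bar p+O(\varepsilon_j))m_j$. The result follows from (5). ∎

### 4.2. The risk

By the definition of $\Gamma$, for all $J\ge0$,
$$\sum_{j=0}^J(p\sqrt b)^j\asymp\sum_{j=0}^J(\bar p\sqrt b)^j\asymp\Gamma(b^J).\tag{7}$$
Also, $\Gamma$ is non-decreasing, and $\Gamma(xy)\le\Gamma(x)\Gamma(y)$.

*Proof of the upper bound in Theorem 2.1.* Decompose each $u\in L^*$ by Lemma 3.3. By (2), the cost for $u$ is $O(\phi(f_u))$. Let $\mathcal Q$ be the resulting partition of the support. We apply Lemma 4.1 to three groups of greedy leaves.

First consider the leaves which strictly contain a cell of $\mathcal Q$, or equal an unmarked singleton of $\mathcal Q$. For such a leaf $v$,
$$Y_v\le\sum_{z\in\mathcal Q:\,z\subseteq v}\bigl(\sqrt{N_z}+|N_z-t_z|\bigr).$$
Each summand has expectation at most $3n\phi(f_z)$. These leaves contribute $O(V)$ to the risk.

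Next, the leaves inside a residual cell $z$ have total error $O((N_z+t_z)/n)$, with expectation $O(f_z)$. They also contribute $O(V)$.

It remains to consider the leaves inside a flat cell $z$. Let $v$ lie $j\le J_z$ levels below $z$, so that $t_v\ge1/4$. Conditionally on the counts at the depth of $v$, the expectation of $Y_v$ is at most a constant times
$$\sqrt{N_v}+|N_v-t_v|\lesssim\sqrt{t_v}\,(1+Z_v^2).$$
If $j=J_z$ and $|v|>1$, then $t_v\le4b$ by (4). In this case the sum of the $Y$-values over *all* leaves inside $v$ is at most $2N_v+t_v\lesssim\sqrt{t_v}(1+Z_v^2)$. A cell $v$ contributes only if its proper ancestors within $z$ are significant. By Lemma 4.2, Proposition 4.3 and (7), the expected error of the leaves inside $z$ is at most a constant times
$$\frac1n\sum_{j=0}^{J_z}b^j\,\bar p^{\,j}\sqrt{b^{-j}t_z}\asymp w_z .$$
Since $\Gamma$ is non-decreasing, the sum of $w_z$ over the unmarked flat cells in the decomposition of $u$ is $O(w_u)$. Finally, $n^{-1/2}=\phi(1)\le V\le\sum_{u\in L^*}w_u$. ∎

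*Proof of Theorem 2.2.* If $c>c_\ell$, then $\sum_{u\in L^*}w_u=V$. The inequalities follow from the bound just proved, Proposition 3.4 and Proposition A.1. If $f$ is uniform, then $T^*$ has one node and $\Lambda_n(f)=n^{-1/2}$, while the sum in Theorem 2.1 is $n^{-1/2}\Gamma(\min\{n,k\})$. ∎

For Theorem 2.3 we use the following results of Devroye and Reddad [7], valid for $\ell\in\{1,2\}$ and large $n$. With $m=n^{1/(2\ell+1)}$,
$$\mathcal R_n(\mathcal F)\asymp\begin{cases}\sqrt{k/n}&\text{if }2\le k<bm,\\ \bigl(\log(k/m)/n\bigr)^{\ell/(2\ell+1)}&\text{if }bm\le k<mb^n,\\ 1&\text{if }k\ge mb^n.\end{cases}\tag{8}$$
In the middle range, every $f\in\mathcal F$ has $|L^*|\lesssim m(\log(k/m))^{2\ell/(2\ell+1)}$.

*Proof of the upper bound in Theorem 2.3.* By the Cauchy-Schwarz inequality, $V\le\min\{1,\sqrt{|L^*|/n}\}$. The quoted results and $|L^*|\le k$ show that $V\lesssim\mathcal R_n(\mathcal F)$. The function $\Psi$ is concave and increasing, so by Jensen's inequality,
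$$\sum_{u\in L^*}w_u\le\sum_{u\in L^*:\,f_u>0}f_u\Psi\bigl(\phi(f_u)/f_u\bigr)\le\Psi(V)\lesssim\Psi(\mathcal R_n(\mathcal F)).\qquad∎$$

## 5. Discussion

The size of the greedy tree and its risk have different critical points. If $f$ is uniform and $k\ge n$, then Lemma A.2 gives $\mathbf E|\widehat L|\gtrsim n^{1-\gamma}$. For $\ell=1$ and $0.376<c<0.674$, the expected number of bins is thus at least a positive power of $n$, although one bin would do. The risk is nevertheless $O(n^{-1/2})$.

If it is known that $\nabla^\ell f\ge0$, one can replace $|S_u|$ by $S_u$ in (1). Since $D_u\ge0$, the proofs only need an upper bound on $S_u$ at cells which are not significant. They apply with $p=\mathbf P\{\sigma\xi>c\}$, and with the three cases determined by the sign of $1-p\sqrt b$. For this one-sided rule and $\ell\le3$, every positive threshold gives an optimal estimate.

Some shape constraint is needed. For a symmetric density and $\ell=1$, the root is a leaf with probability tending to $1-p$, however far the density is from uniform. It would be interesting to find multivariate classes with analogues of Proposition 3.2 and Lemma 3.3. The calculation in the introduction also suggests that, for the $r$-th power of the $L_r$ loss at the uniform density, the critical equation is $p\,b^{r/2}=1$. We have not proved this.

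## Appendix A. Lower bounds

### A.1. A lower bound for all trees

**Proposition A.1.** $V\lesssim\mathbf E\{\min_T\mathrm{TV}(\hat f_T,f)\}+n^{-1/2}$.

*Proof.* Fix a tree $T$. If $u\in L^*$ is a node of $T$, then $\hat f_T$ gives it mass $N_u/n$, so the error on $u$ is at least $|N_u/n-f_u|$. Every other $u\in L^*$ lies in a leaf $v$ of $T$ which is internal in $T^*$. The error on $v$ is at least $e_v$, and (3) applies. Thus, simultaneously for all $T$,
$$\|\hat f_T-f\|_1\gtrsim\sum_{u\in L^*}\min\{\phi(f_u),|N_u/n-f_u|\}.$$
Suppose $f_u\le1/2$. If $t_u\le1$, then $\mathbf P\{N_u=0\}\ge1/4$. If $t_u>1$, then $\mathbf EZ_u^2\ge1/2$ and $\mathbf EZ_u^4\le4$, and the Paley-Zygmund inequality applies. In both cases the term for $u$ has expectation $\gtrsim\phi(f_u)$. At most one leaf has $f_u>1/2$, and it adds at most $n^{-1/2}$ to $V$. ∎

This completes the proof of Theorem 2.1 when $c>c_\ell$.

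### A.2. Proof of the lower bound in Theorem 2.1

We need a converse to Proposition 4.3.

**Lemma A.2.** *For each $B$ there are $t_*,\delta>0$ with the following property. If $v_0,\dots,v_J$ is $B$-regular, $J\ge1$, $t_{v_J}\ge t_*$ and $\mathbf P\{v_0\in\widehat T\}\ge1/2$, then*
$$\mathbf P\{v_J\in\widehat L,\ |Z_{v_J}|\ge\delta\}\gtrsim p^J,$$
*with a constant that may depend on $B$.*

*Proof.* Call $v_j$ *typical* if $|N_j-t_j|\le t_j^{3/4}$. Take $t_*\ge16$. Then (6) holds at typical non-singleton cells. By Chebyshev's inequality, $v_0$ is typical and belongs to $\widehat T$ with probability at least $1/4$.

Condition on $\mathcal A_j$, with $v_j$ typical. The child $v_{j+1}$ is typical unless
$$|N_{j+1}-\pi_jN_j|>(\pi_j^{3/4}-\pi_j)\,t_j^{3/4},$$
which has probability $O(t_j^{-1/2})$. For large $t_*$, the probability that $v_j$ is significant and $v_{j+1}$ is typical is therefore at least
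$$\max\{\theta/2,\ p-O(\varepsilon_j)\}\ge p\,e^{-O(\varepsilon_j)}.$$
In the last step, we also require $|Z_J|\ge\delta$. By the Berry-Esseen theorem for the binomial law, this removes probability $O(\delta+t_*^{-1/2})$. For small $\delta$ and large $t_*$, at least $\theta/4$ remains. Finally, a typical $v_J$ in $\widehat T$ is a leaf with conditional probability at least $\theta/2$. Multiply these bounds and use (5). ∎

For $K\ge2^\ell$, let $T^K\subseteq T^*$ be the tree grown by splitting cells with $\lambda_v>K$. Let $L^K$ be its set of leaves, and put $W=\sum_{u\in L^K}w_u$. Each $u\in L^K$ is a leaf of $T^*$, or an internal node of $T^*$ with $\lambda_u\le K$. By (3) and the monotonicity of $\Gamma$,
$$\sum_{u\in L^*}w_u\lesssim KW.\tag{9}$$
Using also the subadditivity of $\phi$, every internal node $v$ of $T^K$ satisfies
$$\sum_{u\in L^K:\,u\subseteq v}w_u\lesssim\lambda_vw_v.\tag{10}$$
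Such a node has $t_v\ge4^{-\ell}K^2\ge1$, because $|D_v|\le2^\ell f_v$.

**Lemma A.3.** *For all large $K$, with a constant not depending on $K$,*
$$\sum_{u\in L^K}w_u\,\mathbf P\{u\notin\widehat T\}\lesssim W/K .$$

*Proof.* If $u\notin\widehat T$, then some proper ancestor of $u$ is not significant. Call an internal node $v$ of $T^K$ *steep* if $e_v>f_v/4$, and *gentle* otherwise.

A steep node has $n|D_v|\gtrsim t_v$. If it is not significant and $K$ is large, then $|N_{vi}-t_{vi}|\gtrsim t_v$ for some $i$. Fix $u$, and consider its steep ancestors with $2^r\le t_v<2^{r+1}$. If there are any, let $v'$ be the largest. Conditioning on $N_{v'}$ and applying the Dvoretzky-Kiefer-Wolfowitz inequality [8], we have
$$\mathbf E\Bigl\{\max_{A\subseteq v'}|N_A-t_A|\Bigr\}\lesssim\sqrt{t_{v'}},$$
where $A$ ranges over intervals. By Markov's inequality, these ancestors are all significant except with probability $O(2^{-r/2})$. The sum over $r$ with $2^{r+1}>4^{-\ell}K^2$ is $O(1/K)$. Steep nodes therefore contribute $O(W/K)$.

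If any internal node $v$ is not significant, then $|S_v-nD_v|$ or $c\sqrt{N_v}$ is at least $\lambda_v\sqrt{t_v}/2$. This has probability $O(\lambda_v^{-2})$, by the inequalities of Chebyshev and Markov. In view of (10), it remains to prove that
$$\sum_{v\text{ gentle}}w_v\lesssim W.\tag{11}$$

Let $v$ be gentle, and let $q$ attain $e_v$. By Lemma 3.1(a), $|q|\le C_0\bar f_v$ on $v$, for a constant $C_0\ge1$. This has two consequences.

First, a cell $d$ levels below $v$ has mass at most $(1/4+C_0b^{-d})f_v$, which is at most $f_v/2$ for a suitable constant $d$. So any path contains $O(1)$ gentle nodes with mass in a given range $[a,2a)$.

Second, a leaf $u\subseteq v$ of $T^K$ with $\bar f_u>2C_0\bar f_v$ has $f_u\le2\|f-q\|_u$. Such leaves carry at most half the mass of $v$. Write $u\prec v$ for the other leaves of $T^K$ in $v$ that have positive mass.

With $\omega_v=w_v/f_v$, we obtain
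$$\sum_{v\text{ gentle}}w_v\le2\sum_{u\in L^K}f_u\sum_{v\text{ gentle}:\,u\prec v}\omega_v .$$
For $u\prec v$, put $x=t_v/\max\{t_u,1\}\ge1$. We claim that
$$\omega_v\le x^{-1/2}\,\Gamma(2C_0x)\,\omega_u .$$
If $t_u<1$, this holds because $\omega_u=1$ and $t_v=x$. If $t_u\ge1$, then $|v|/|u|=x\bar f_u/\bar f_v\le2C_0x$, and the claim follows from the submultiplicativity of $\Gamma$.

For fixed $u$, each range $2^r\le x<2^{r+1}$ contains $O(1)$ gentle nodes. Since $\gamma>0$, the series $\sum_{r\ge0}2^{-r/2}\Gamma(2^r)$ converges. The inner sum is therefore $O(\omega_u)$, which proves (11). ∎

*Proof of the lower bound in Theorem 2.1.* Fix a constant $K$ for which the sum in Lemma A.3 is at most $W/4$. The leaves $u\in L^K$ with $\mathbf P\{u\in\widehat T\}\ge1/2$ then have total weight at least $W/2$.

Let $M$ be a large constant, chosen below. The leaves with $\min\{t_u,|u|\}\le M$ have total weight at most $\Gamma(M)V$, which is controlled by Proposition A.1. By (9), it suffices to show that
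$$\mathbf E\|\hat f_n-f\|_u\gtrsim w_u\tag{12}$$
whenever $u\in L^K$, $\mathbf P\{u\in\widehat T\}\ge1/2$ and $\min\{t_u,|u|\}>M$. None of the constants below depends on $M$.

Since $\lambda_u\le K$, we have $e_u\lesssim f_ut_u^{-1/2}$. By Lemma 3.3, $u$ has a decomposition of cost $O(f_ut_u^{-1/2})$. For large $M$, its unmarked cells carry mass at least $f_u/2$. If $z$ is the heaviest of them, the cost is at least $\frac12f_u\min\{1,t_z^{-1/2}\}$. Hence $f_z\gtrsim f_u$ for large $M$.

Let $q$ attain $e_u$, so that $\|q\|_u\asymp f_u$. By Lemma 3.1(a),
$$f_z\le e_u+O(f_u|z|/|u|).$$
For large $M$, it follows that $z$ lies at most a constant number $d$ of levels below $u$. In particular, $z$ is not a singleton, so it is flat, and $w_z\asymp w_u$.

For large $M$, Lemma 3.1(b) shows that every cell $v$ at most $d$ levels below $u$ has $f_v\ge\|q\|_v-e_u\gtrsim f_u$. Such a cell also has $\lambda_v\le2^\ell e_u\sqrt{n/f_v}\lesssim1$. Together with Lemma 4.2, this gives a constant $B$ such that every path from $u$ through $z$, ending at most $J_z$ levels below $z$, is $B$-regular.

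Take $t_*$ and $\delta$ from Lemma A.2, and a constant integer $J_0$ with $b^{J_0}\ge4t_*$. For large $M$ we have $J_z>J_0$. By (4), Lemma A.2 applies to the path from $u$ to any cell $v$ lying $j$ levels below $z$, for $1\le j\le J_z-J_0$. If $v\in\widehat L$ and $|Z_v|\ge\delta$, the error on $v$ is at least $\delta\sqrt{t_v}/n$. Leaves are disjoint, so by (7),
$$\mathbf E\|\hat f_n-f\|_u\gtrsim\frac1n\sum_{j=1}^{J_z-J_0}b^jp^j\sqrt{b^{-j}t_z}\asymp w_z\asymp w_u .$$
This proves (12). ∎

### A.3. Proof of the lower bound in Theorem 2.3

If $c>c_\ell$, the bound holds by the definition of $\mathcal R_n(\mathcal F)$. Suppose $k\ge n^2$. We use the harmonic density, which illustrates the trees in [7]:
$$f(x)=\frac1{xH},\qquad H=\sum_{x=1}^k\frac1x .$$
It belongs to $\mathcal F$. By (8), $\mathcal R_n(\mathcal F)\asymp r$, where $r=\min\{1,(H/n)^{\ell/(2\ell+1)}\}$.

Let $u$ be a non-singleton cell with last point $x$. We have $\nabla^\ell f(y)=\ell!/(Hy(y+1)\cdots(y+\ell))$, and the weights $\beta$ in Proposition 3.2 sum to $(|u|/b)^{\ell+1}$. Hence
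$$D_u\gtrsim H^{-1}(|u|/x)^{\ell+1}.$$
Suppose now that $u\in L^*$, so that $D_u\le\sqrt{f_u/n}$, and that $x\ge n$.

If $1\notin u$, then $u\subseteq(x/2,x]$, so $f_u\le2|u|/(xH)$. This gives $t_u\le|u|$ and $D_u\gtrsim H^\ell f_u^{\ell+1}$. It follows that $t_u^{-1/2}\gtrsim r$, and
$$w_u=f_u\Psi(\min\{1,t_u^{-1/2}\})\gtrsim f_u\Psi(r).$$
If $1\in u$, then $D_u\gtrsim1/H$ and $f_{ui}\le1/H$ for $i\ge1$. Thus $f_u\le D_u+O(1/H)\lesssim D_u$, so $t_u\lesssim1$ and $w_u\gtrsim f_u\ge f_u\Psi(r)$. Lastly, a singleton leaf $u=\{x\}$ with $x\ge n$ has $t_u\le1$, so $w_u=f_u$.

The leaves meeting $\{n,\dots,k\}$ carry mass at least $\log(k/n)/H\gtrsim1$. Therefore $\sum_{u\in L^*}w_u\gtrsim\Psi(r)$. Since $\sqrt n\,\Psi(r)\ge\sqrt n\,r\to\infty$ uniformly in $k$, Theorem 2.1 completes the proof. ∎
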